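\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,enumitem}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\LD}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RS}{\pi_{\mathrm{RS}}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{How Many Reward Models Does Pessimism Take in RLHF?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

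\begin{abstract}
This work determines how many reward models are needed to replace regularization in offline reinforcement learning from human feedback (RLHF). Pessimistic reward fine-tuning (PET) trains one model from a given class against best-of-$n$ sampling and then optimizes it greedily. We show that one model is not enough in general, however it is trained, and we find the minimax regret of $k$ models up to constant factors. For large $n$, regret $\varepsilon$ takes $\Theta(\log n/\varepsilon)$ models. This size is attained, at the optimal sample complexity, by training the ensemble adversarially and averaging the lower half of its scores. The two standard ways of combining an ensemble are suboptimal under every training method: a weighted mean needs order $\log n/\varepsilon^2$ models, and the minimum needs order $\varepsilon^{-3}$ comparisons at every ensemble size. The guarantee extends to arbitrary policy optimizers, where a policy at KL divergence $B$ from the base policy costs $O(B/k)$ in regret. We also give a three-model counterexample to the guarantee originally stated for PET.
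\end{abstract}

\section{Introduction}\label{sec:intro}

A reward model learned from finitely many preferences overrates some responses, and a strong optimizer finds them \citep{gao}. The usual remedy for this reward hacking is to regularize the policy. Xu et al.\ \citep{xu} propose to put the remedy in the reward model instead. Their method, PET, searches the model class for a reward that fits the data and gives a low score to its own best-of-$n$ policy. That reward is then optimized with no regularization. In their experiments the resulting policy performs well at a KL divergence of $114$ from the reference policy.

\textbf{Challenges in storing pessimism in a reward model:}
This proposal asks more of the model class than containing the true reward. A pessimistic reward has to mark down every doubtful response that the optimizer can reach. Each plausible model may mark down only a few of these responses, and different models may mark down different ones. In that case no member of the class is pessimistic enough. Combining several members helps, but every added member must be stored and evaluated. This leads to the question we study.

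\textit{\textbf{How many models from the class must a reward be built from before it can be optimized greedily, and how should their scores be combined?}}

\textbf{Adversarially trained ensembles:}
We answer both parts up to constant factors, jointly in the ensemble size $k$, the sampling budget $n$, the number of comparisons $N$ and the class size $M$. Table~\ref{tab:main} shows the answer for a large budget. Our contributions are the following.

\begin{enumerate}[leftmargin=*]
\item We give an ensemble version of PET whose reward is the average of the lower half of $k$ scores. With $v=\log M/N$, its regret exceeds the usual statistical error by $O(\log(1+\sqrt{knv})/k)$ (Theorem~\ref{thm:upper}). Earlier bounds for reward ensembles decay as $k^{-1/2}$ and assume unbiased members or sub-Gaussian errors \citep{paes,afrin}. We need neither assumption. The method also covers exact greedy optimization over all responses (Theorem~\ref{thm:kl}).
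\item We prove that no greedy rule does better, however the $k$ models are chosen (Theorem~\ref{thm:greedy}). In particular, greedy use of a single model can be worse than the base policy by a constant.
\item We find the minimax rates of the two standard rules. The mean needs more models than necessary, and the minimum needs more data than necessary (Theorems~\ref{thm:avg}--\ref{thm:minimax}).
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Rule & Minimax regret & Models for regret $\varepsilon$ & Comparisons for regret $\varepsilon$\\
\midrule
One model & $1$ & -- & --\\
Weighted mean & $\sqrt v+\sqrt{\log n/k}$ & $\log n/\varepsilon^2$ & $\log M/\varepsilon^2$\\
Minimum, best $k$ & $(v\log n)^{1/3}$ & $\log n/\varepsilon$ & $\log M\log n/\varepsilon^3$\\
\textbf{Lower half (optimal)} & $\sqrt v+\log n/k$ & $\log n/\varepsilon$ & $\log M/\varepsilon^2$\\
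\bottomrule
\end{tabular}
\caption{Orders of magnitude for best-of-$n$ sampling with $n\ge N^2$, constant coverage and a large model class. Regrets are capped at $1$. Theorem~\ref{thm:minimax} gives the precise statement.}
\label{tab:main}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\subsection{Offline RLHF}
Let $\mathcal X$ and $\mathcal A$ be finite sets of prompts and responses. The prompt distribution $\mu$ and the base policy $\pi_0$ are known, and $\pi_0$ also serves as the reference policy. For a function $f$ and a policy $\pi$, write
\[
V_f(\pi)=\E_{x\sim\mu,\,a\sim\pi(\cdot|x)}[f(x,a)],\qquad \|f\|^2=V_{f^2}(\pi_0).
\]
The dataset $\cD$ contains $N$ independent comparisons. Each draws $x\sim\mu$ and two independent responses $a,a'\sim\pi_0(\cdot|x)$, and prefers $a$ with probability $\mathrm{sigmoid}(r^*(x,a)-r^*(x,a'))$. The regret of a learned policy $\hat\pi$ against a comparator $\pi$ is $V_{r^*}(\pi)-V_{r^*}(\hat\pi)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

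\subsection{Reward Modeling}
The true reward $r^*$ lies in a known class $\cR$ with $|\cR|\le M$, where $M\ge3$. Throughout,
\[
v=\frac{\log M}{N}.
\]
Every $r\in\cR$ has \emph{unit range}, meaning $|r(x,a)-r(x,a')|\le1$. Adding a function of $x$ to a reward changes neither preferences nor regrets. We therefore \emph{center} each model so that $\E_{a\sim\pi_0(\cdot|x)}r(x,a)=0$, which gives $|r|\le1$. The prediction loss $\LD(r)$ is the negative log-likelihood of the $N$ labels.

\subsection{Policy Optimization with an Ensemble}
Let $\Pi_n$ be the set of policies that draw $n$ independent candidates from $\pi_0(\cdot|x)$ and return one of them, by any means. It contains $\pi_0$. For every function $S$ it also contains the rejection sampling (best-of-$n$) policy $\RS(S)$, which returns a candidate with the largest value of $S$.

\begin{definition}\label{def:learner}
A \emph{$k$-model learner} maps $\cD$, possibly at random, to models $r_1,\dots,r_k\in\cR$ and a selection rule. Given a fresh prompt and $n$ candidates, the rule sees the prompt and the $n\times k$ table of scores. It returns one candidate, possibly at random. The learner is
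\begin{itemize}[leftmargin=*]
\item \emph{greedy} if it never returns $a$ when another candidate $a'$ has $r_i(x,a')>r_i(x,a)$ for all $i$;
\item \emph{averaging} if it maximizes $\sum_iw_ir_i$ for a probability vector $w$ of its choice;
\item a \emph{minimum learner} if it maximizes $\min_ir_i$.
\end{itemize}
\end{definition}

Greediness is a weak way to say that there is no regularization: the rule only has to follow the ensemble when the ensemble is unanimous. Maximizing the mean, the minimum or any quantile of the scores is greedy. Rejection sampling on a PET reward is a greedy learner with $k=1$.

\section{Robust RLHF with a Pessimistic Ensemble}\label{sec:method}

\textbf{One adversarially trained model can be hacked:}
For a weight $\beta>0$, PET solves
\begin{equation}\label{eq:pet}
\min_{r\in\cR}\ V_r(\RS(r))-V_r(\pi_0)+\beta\,\LD(r).
\end{equation}
Theorem 3.3 of \citep{xu} states that rejection sampling on the minimizer has regret $O(N^{-1/2})$, uniformly in $n$, against every policy $\RS(r)$ with $r\in\cR$ and bounded coverage. This does not hold for general classes. All proofs are in the appendix.

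\begin{proposition}\label{pro:pet}
There are problems indexed by $N$, each with three models and four responses, and comparators $\RS(r)$ with $r\in\cR$ whose coverage in the sense of \citep{xu} is bounded, such that the following holds. With probability tending to one, for every $\beta$, rejection sampling on the minimizer of Eq.~\eqref{eq:pet} has regret $1/2-o(1)$.
\end{proposition}

\textbf{Ensemble PET:}
We keep the adversarial training of PET and let the critic control a distribution over models. For $z\in\mathbb R^k$, let $\Low_h(z)$ be the average of the $h$ smallest coordinates. Thus $h=k$ gives the mean, $h=1$ the minimum, and $h=\lfloor k/2\rfloor$ the \emph{lower-half} rule. In each round of Algorithm~\ref{alg:epet}, an optimizer is run on a freshly drawn ensemble. The critic then moves weight toward the plausible models that dislike the optimizer's output.

\begin{algorithm}[ht]
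\caption{Ensemble PET}\label{alg:epet}
\begin{algorithmic}[1]
\State \textbf{Input:} dataset $\cD$, integers $1\le h\le k$, policy optimizer $\mathrm{Opt}$
\State \textbf{Initialize:} $\rho_1\leftarrow$ uniform distribution on $\hat\cR=\{r\in\cR:\LD(r)\le\min_{r'\in\cR}\LD(r')+2\log M\}$
\For{$t=1,\dots,N$}
\State Draw $r_1,\dots,r_k$ independently from $\rho_t$ and set $S_t\leftarrow\Low_h(r_1,\dots,r_k)$ pointwise
\State Set $\pi_t\leftarrow\mathrm{Opt}(S_t)$, and draw $x_t\sim\mu$ and $a_t\sim\pi_t(\cdot|x_t)$
\State Update $\rho_{t+1}(r)\propto\rho_t(r)\exp(-\sqrt{2v}\;r(x_t,a_t))$
\EndFor
\State \textbf{Return:} $(\hat S,\hat\pi)=(S_t,\pi_t)$ for a uniformly random $t\in[N]$
\end{algorithmic}
\end{algorithm}

\textbf{Theoretical guarantees:}
We use two standard measures of how well the data cover a comparator. The algorithm needs to know neither.

\begin{definition}\label{def:cov}
The \emph{density coverage} of $\pi$ is $\cC(\pi)=\|\pi/\pi_0\|\ge1$, taken to be infinite if $\pi$ leaves the support of $\pi_0$. The \emph{class coverage} $\cC_\cR(\pi)$ is the least $c\ge0$ such that $V_{r^*}(\pi)-V_r(\pi)\le c\|r^*-r\|$ for all $r\in\cR$.
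\end{definition}

The square of $\cC$ is the coefficient used in \citep{chipo,huang}. Up to normalization, $\cC_\cR$ is the coefficient of \citep{zhan}, on which \citep{xu} builds. The Cauchy--Schwarz inequality gives $\cC_\cR\le\cC$.

\begin{theorem}\label{thm:upper}
Run Algorithm~\ref{alg:epet} with $\mathrm{Opt}=\RS$ and any tie-breaking. With probability at least $1-2/M$ over $\cD$, the following bounds hold for all $\pi\in\Pi_n$, where the expectation is over the randomness of the algorithm.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $h\le k/2$, then
\[
V_{r^*}(\pi)-\E V_{r^*}(\hat\pi)\le24\,\cC(\pi)\sqrt{\frac{kv}{h}}+\frac{24\log(1+3\sqrt{knv})}{k}.
\]
\item If $h=k$, then
\[
V_{r^*}(\pi)-\E V_{r^*}(\hat\pi)\le(11\,\cC_\cR(\pi)+2)\sqrt v+4\sqrt{\frac{\log(1+108nv)}{k}}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
An ensemble can overrate a response by chance only if the models disagree about it. The lower-half rule charges for disagreement, and the charge offsets the sampling fluctuation. As a result, overrating by $\varepsilon$ has probability $e^{-\Omega(k\varepsilon)}$, compared with $e^{-\Omega(k\varepsilon^2)}$ for the mean. The charge on the comparator is small because plausible models nearly agree on covered responses. The minimum overcharges by up to a factor $\sqrt k$.
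\end{remark}

The last step of the framework in \citep{xu} runs a stronger optimizer than rejection sampling and has no guarantee there. The next theorem covers any optimizer, provided the ensemble is trained against it. Write $\KL(\pi,\pi')=\E_{x\sim\mu}\KL(\pi(\cdot|x)\|\pi'(\cdot|x))$.

\begin{theorem}\label{thm:kl}
Run Algorithm~\ref{alg:epet} with $k\ge2$, $h=\lfloor k/2\rfloor$ and any optimizer. With probability at least $1-2/M$ over $\cD$, for all policies $\pi$ and $\pi'$,
\[
V_{r^*}(\pi)-\E V_{r^*}(\hat\pi)\le42\,\cC(\pi)\sqrt v+\E\bigl[V_{\hat S}(\pi)-V_{\hat S}(\hat\pi)\bigr]+\frac{12\,\E\,\KL(\hat\pi,\pi')}{k}.
\]
In particular, exact maximization over all of $\mathcal A$ has expected regret at most $42\,\cC(\pi)\sqrt v+12\log|\mathcal A|/k$.
\end{theorem}

\begin{remark}\label{rem:hp}
The expectation over the algorithm can be removed by using more models. By Hoeffding's inequality, the uniform mixture of $T$ independent outputs satisfies the same bounds with probability $1-\delta$ over the algorithm, up to an additional $\sqrt{\log(1/\delta)/(2T)}$. For rejection sampling, this mixture is a greedy rule on $Tk$ models.
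\end{remark}

\section{Lower Bounds}\label{sec:lower}

In this section $n\ge44$, $v\le1$ and $K=120^4$. Expectations are over both the data and the learner. Each hard problem has $M$ models and is fixed before the learner is chosen.

\subsection{No Greedy Rule Beats the Lower Half}

\begin{theorem}\label{thm:greedy}
Let $M\ge Kk^6$. There is a problem on which every greedy $k$-model learner satisfies, for some $r^*\in\cR$,
\[
V_{r^*}(\pi_0)-\E V_{r^*}(\hat\pi)\gtrsim\min\Bigl\{1,\ \frac1k\log\bigl(1+\sqrt{n\min\{1,kv\}}\bigr)\Bigr\}.
\]
\end{theorem}

The comparator here is the base policy, so optimization does harm. Every model in the hard class reads a single binary feature of the response. Even so, when $n$ is large enough, $(M/K)^{1/6}$ such models leave constant regret. This number is exponential in the quantity $\log M$ that governs the sample complexity.

\subsection{The Mean Needs More Models}

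\begin{theorem}\label{thm:avg}
Let $M\ge Kk^6$ and $\psi=\min\{1,\sqrt{\log(1+nv)/k}\}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There is a problem on which every averaging $k$-model learner has expected regret $\gtrsim\psi$ against $\pi_0$ for some $r^*\in\cR$.
\item There are a problem and a comparator $\pi\in\Pi_n$, with $\cC_\cR(\pi)=0$ for every $r^*\in\cR$, against which every $k$-model learner has expected regret $\gtrsim\psi$ for some $r^*\in\cR$.
\end{enumerate}
\end{theorem}

Part (ii) does not assume greediness, so it also applies to regularized selection rules. It shows that the $1/k$ rate is impossible under class coverage alone.

\subsection{The Minimum Needs More Data}

\begin{theorem}\label{thm:min}
Let $nv\ge1$ and $M\ge KN\log^2n$. There are a problem and a comparator $\pi\in\Pi_n$ with $\cC(\pi)\le2$ such that every minimum learner, with any number of models, satisfies for some $r^*\in\cR$
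\[
V_{r^*}(\pi)-\E V_{r^*}(\hat\pi)\gtrsim\min\{1,(v\log n)^{1/3}\}.
\]
\end{theorem}

The hard problem has two kinds of prompts. On the first kind, a small ensemble is hacked. On the second, a large ensemble usually contains a member that vetoes the better response.

\subsection{Comparison between the Rules}

For a family $\mathsf L$ of learners and a coverage level $C$, define the minimax regret
\[
\Reg(\mathsf L)=\sup_{\mathcal X,\mathcal A,\mu,\pi_0,\ |\cR|\le M}\ \ \inf_{\text{learner in }\mathsf L}\ \ \sup_{r^*\in\cR,\ \pi\in\Pi_n,\ \cC(\pi)\le C}\ \bigl[V_{r^*}(\pi)-\E V_{r^*}(\hat\pi)\bigr].
\]

\begin{theorem}\label{thm:minimax}
If $2\le C\le\sqrt n$ and $M\ge\max\{N,Kk^6\}$, then
\begin{align*}
\Reg(\text{greedy, $k$ models})&\asymp\min\Bigl\{1,\ C\sqrt v+\frac{\log(1+\sqrt{knv})}{k}\Bigr\},\\
\Reg(\text{averaging, $k$ models})&\asymp\min\Bigl\{1,\ C\sqrt v+\sqrt{\frac{\log(1+nv)}{k}}\Bigr\}.
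\end{align*}
With $\cC_\cR$ in place of $\cC$, the second expression is the minimax regret of the family of all $k$-model learners. If $C=2$, $nv\ge1$ and $M\ge KN\log^2n$, then
\[
\Reg(\text{minimum, any number of models})\asymp\min\{1,(v\log n)^{1/3}\}.
\]
Algorithm~\ref{alg:epet} attains each of these rates.
\end{theorem}

\section{Related Work}\label{sec:related}

\subsection{RLHF based on reward ensembles}
Coste et al.\ \citep{coste} compare the mean, the minimum and a variance penalty empirically. Eisenstein et al.\ \citep{eisenstein} find that independently trained members share errors. Monteiro Paes et al.\ \citep{paes} prove a $k^{-1/2}$ rate for the mean of independent unbiased models under a fixed KL penalty. Afrin and Shihab \citep{afrin} bound the best-of-$n$ regret of the mean by a multiple of $\sqrt{\log n}$ under sub-Gaussian errors, without a matching lower bound on regret. Barla et al.\ \citep{barla} obtain single-policy coverage guarantees in tabular, KL-regularized problems from the minimum over $O(\log(|\mathcal X||\mathcal A|/\delta))$ members. Hanneke et al.\ \citep{hanneke} give a class for which the minimum over all consistent rewards fails. Our bounds allow any finite class and optimize over the choice of members. Those for greedy learners also optimize over the rule.

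\subsection{RLHF based on pessimism and regularization}
Likelihood confidence sets and max--min training are standard ways to compete with a covered policy \citep{zhan,cheng,liu}. Regularization by the $\chi^2$ divergence does so with a single model \citep{chipo,huang}. The resulting policies are not greedy, and Theorem~\ref{thm:greedy} measures the cost of that difference. The method of Xie et al.\ \citep{xie} plays a softmax of a sum of up to $k$ pessimistic critics and has optimization error of order $\sqrt{\log|\mathcal A|/k}$. It anticipates the exponent in Theorem~\ref{thm:upper}(ii), although not the hard maximum or the dependence on $nv$. Training the reward against rejection sampling is the idea of Xu et al.\ \citep{xu}.

\subsection{Sparse strategies and aggregation}
Our critic uses multiplicative weights \citep{freund}. Replacing a mixed strategy by $\log n/\varepsilon^2$ samples goes back to \citep{althofer,lipton}. Alon et al.\ \citep{alon} show that nonlinear aggregation can reduce the number of weak learners in boosting, which is similar in spirit to our separation. Pairwise minima \citep{fujimoto} and discarding the largest predictions \citep{kuznetsov} are established devices against overestimation in deep RL. Our analysis of them cancels fluctuations with a negative drift, as in offset arguments \citep{liang}. Theorem~\ref{thm:kl} controls selection bias by a change of measure, as in \citep{russo}.

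\section{Conclusions and Limitations}
A pessimistic reward can replace regularization, but in the worst case it must combine a number of models that grows as the logarithm of the search budget. Adversarial training with the lower-half rule is optimal in both models and data. The results are limited to finite realizable classes and to data drawn from a known base policy. The lower bounds are worst-case, and structured classes may need fewer models. Algorithm~\ref{alg:epet} keeps a weight for every plausible model, so it is not efficient for neural classes, and we report no experiments. The sharp rates are for expected regret. We do not know whether the extra models in Remark~\ref{rem:hp} are necessary.

\appendix
\section{Detailed Analysis of the Algorithms}

\subsection{Proof for Proposition \ref{pro:pet}}
\begin{proof}
Take one prompt, four responses of masses $(\frac12-N^{-2},\frac12-N^{-2},N^{-2},N^{-2})$, and $n=N^3$. Before centering, the models are
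\[
f_1=(0,0,\tfrac1{16},-\tfrac12),\qquad r^*=f_2=(0,0,-\tfrac12,\tfrac18),\qquad f_3=(\tfrac12,0,0,0).
\]
The candidates contain all four responses with probability $1-O(e^{-N})$. Hence the relative scores $V_f(\RS(f))-V_f(\pi_0)$ of the three models tend to $1/16$, $1/8$ and $1/4$.

With probability at least $1-4/N$, the data contain only the first two responses. Then $\LD(f_1)=\LD(f_2)$, and by the law of large numbers $\LD(f_3)>\LD(f_2)$ with probability tending to one. On this event $f_1$ is the unique minimizer for every $\beta$. The true value of $\RS(f_1)$ tends to $-1/2$, and that of the comparator $\pi=\RS(f_3)$ tends to $0$.

The coefficient in \citep[Definition 3.2]{xu} is the positive part of the largest ratio of $V_{r^*-f}(\pi)-V_{r^*-f}(\pi_0)$ to the mean squared error of $f$ on reward differences. For $f=f_1$ these two quantities are $O(N^{-2})$ and $\Theta(N^{-2})$. For $f=f_3$ they are $O(1)$ and $\Theta(1)$. The coefficient is therefore bounded, with or without a square root on the denominator.
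\end{proof}

The argument in \citep{xu} compares $\hat r$ with $r^*$ at the same policy $\RS(\hat r)$. Optimality in Eq.~\eqref{eq:pet} only compares each model at its own policy.

\subsection{Three lemmas}

The first lemma is the standard likelihood argument (see \citep{zhan}), included to fix constants. We use that the derivative of the sigmoid lies in $[1/6,1/4]$ on $[-1,1]$.

\begin{lemma}\label{lem:mle}
With probability at least $1-2/M$, we have $r^*\in\hat\cR$ and $\|r-r^*\|^2\le108v$ for all $r\in\hat\cR$.
\end{lemma}
\begin{proof}
Let $G_r=\LD(r^*)-\LD(r)$. Let $H_r=\frac12\E\sum_y(\sqrt{p_r(y)}-\sqrt{p_{r^*}(y)})^2$, where $p_r$ is the label distribution of a random comparison under $r$. Then $\E e^{G_r}=1$ and $\E e^{G_r/2}=(1-H_r)^N\le e^{-NH_r}$. By Markov's inequality and a union bound, with probability at least $1-2/M$ every $r$ satisfies
\[
G_r\le2\log M,\qquad G_r/2+NH_r\le2\log M.
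\]
The first inequality gives $r^*\in\hat\cR$. For $r\in\hat\cR$ we have $G_r\ge-2\log M$, so the second gives $H_r\le3v$. Finally, $H_r$ is at least half the mean squared difference of the preference probabilities. The derivative bound and centering give $H_r\ge\frac12\cdot\frac1{36}\cdot2\|r-r^*\|^2$.
\end{proof}

Let $\phi(u)=e^u-1-u$, a nonnegative convex function.

\begin{lemma}\label{lem:max}
Bounded random variables $U_1,\dots,U_n$ satisfy $\E\max_jU_j\le2\log\bigl(1+(\sum_j\E\phi(U_j))^{1/2}\bigr)$.
\end{lemma}
\begin{proof}
Let $W=\max\{0,U_1,\dots,U_n\}$. Jensen's inequality gives $\phi(\E W)\le\E\phi(W)\le\sum_j\E\phi(U_j)$. Now use $\phi(u)=(e^{u/2}-1)^2+2\phi(u/2)\ge(e^{u/2}-1)^2$.
\end{proof}

\begin{lemma}\label{lem:low}
Let $Z=(Z_1,\dots,Z_k)$ have i.i.d.\ coordinates in $[-1,1]$ with mean $m$ and variance $s$. Let $\kappa=\lfloor k/2\rfloor$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
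\item For every $h$, we have $m-\E\Low_h(Z)\le\sqrt{ks/h}$.
\item If $h\le\kappa$, there is a function $U$ of $Z$ with $\frac\kappa4(\Low_h(Z)-m)\le U$, $\ \E e^U\le1$ and $\E\phi(U)\le\kappa s/8$.
\item If $0\le\lambda\le1/2$, then $\E\phi(\lambda k(\Low_k(Z)-m))\le s(e^{k\lambda^2}-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Cauchy--Schwarz, $m-\Low_h(Z)\le(h^{-1}\sum_{i\le k}(Z_i-m)^2)^{1/2}$. Apply Jensen's inequality.

(b) Let $Y_i=\min\{Z_{2i-1},Z_{2i}\}$ for $i\le\kappa$. These are $\kappa$ distinct coordinates of $Z$, so their average is at least $\Low_h(Z)$. Since $|Z_1-Z_2|\le2$,
\[
\E Y_i=m-\tfrac12\E|Z_1-Z_2|\le m-\tfrac14\E(Z_1-Z_2)^2=m-s/2.
\]
Hence $U=\frac14\sum_{i\le\kappa}(Y_i-\E Y_i-s/2)$ satisfies the first claim. Also $\mathrm{Var}(Y_i)\le\E(Y_i-m)^2\le2s$. The inequality $e^u\le1+u+u^2$ for $u\le1$ gives $\E e^{(Y_i-\E Y_i)/4}\le e^{s/8}$, so $\E e^U\le1$. It follows that $\E\phi(U)\le-\E U=\kappa s/8$.

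(c) The same inequality gives $\E e^{\lambda(Z_i-m)}\le e^{\lambda^2s}$, so the left side is at most $e^{k\lambda^2s}-1$. This is convex in $s\in[0,1]$ and vanishes at $s=0$.
\end{proof}

\subsection{Proof for Theorems \ref{thm:upper} and \ref{thm:kl}}
\begin{proof}
Fix a dataset in the event of Lemma~\ref{lem:mle}. Let $m_t(x,a)$ and $s_t(x,a)$ be the mean and variance of $r(x,a)$ under $r\sim\rho_t$. Since $\rho_t$ is supported on $\hat\cR$,
\begin{equation}\label{eq:var}
V_{s_t}(\pi_0)\le\E_{r\sim\rho_t}\|r-r^*\|^2\le108v,\qquad V_{r^*}(\pi)-V_{m_t}(\pi)\le11\,\cC_\cR(\pi)\sqrt v.
\end{equation}
Exponential weights with step size $\eta$, at most $M$ experts and losses in $[-1,1]$ has regret at most $\log M/\eta+\eta N/2$ on every loss sequence \citep[Theorem 2.2]{cbl}. With $\eta=\sqrt{2v}$ and the expert $r^*$, this says $\sum_t(m_t-r^*)(x_t,a_t)\le N\sqrt{2v}$. From now on let $t$ be the random round that is returned. Taking expectations gives $\E V_{m_t}(\pi_t)\le\E V_{r^*}(\pi_t)+\sqrt{2v}$. Together with Eq.~\eqref{eq:var},
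\begin{equation}\label{eq:master}
\begin{aligned}
V_{r^*}(\pi)-\E V_{r^*}(\hat\pi)\le{}&(11\,\cC_\cR(\pi)+2)\sqrt v\\
&+\underbrace{\E V_{m_t-S_t}(\pi)}_{A}+\underbrace{\E[V_{S_t}(\pi)-V_{S_t}(\pi_t)]}_{B}+\underbrace{\E V_{S_t-m_t}(\pi_t)}_{\Gamma}.
\end{aligned}
\end{equation}
We bound the last three terms conditionally on $t$ and $\rho_t$.

If $h=k$, then $A=0$. In general, Lemma~\ref{lem:low}(a), Cauchy--Schwarz and Eq.~\eqref{eq:var} give $A\le11\,\cC(\pi)\sqrt{kv/h}$. Thus $A$ and the first term of Eq.~\eqref{eq:master} sum to at most $24\,\cC(\pi)\sqrt{kv/h}$.

\emph{Rejection sampling.} For $\pi\in\Pi_n$ we have $B\le0$. Moreover $\Gamma\le\E\max_{j\le n}(S_t-m_t)(x,a_j)$, where the prompt $x$ and the candidates $a_1,\dots,a_n$ are independent of the ensemble.

If $h\le k/2$, let $U_j$ be the variable of Lemma~\ref{lem:low}(b) at $(x,a_j)$. Then $\sum_j\E\phi(U_j)\le108\kappa nv/8\le9knv$. Lemma~\ref{lem:max} gives $\Gamma\le(8/\kappa)\log(1+3\sqrt{knv})$. Since $\kappa\ge k/3$, part (i) follows.

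If $h=k$, put $y=108nv$ and $\lambda=\sqrt{\log(1+y)/k}$. When $\lambda>1/2$, we have $\Gamma\le2\le4\lambda$. Otherwise let $U_j=\lambda k(S_t-m_t)(x,a_j)$. Lemma~\ref{lem:low}(c) gives $\sum_j\E\phi(U_j)\le y^2$, so $\Gamma\le2\log(1+y)/(\lambda k)=2\lambda$. This proves part (ii).

\emph{An arbitrary optimizer.} Let $U(x,a)$ be the variable of Lemma~\ref{lem:low}(b). For every realization of the ensemble and of $\pi_t$, the Gibbs variational inequality gives
\[
V_U(\pi_t)\le\KL(\pi_t,\pi')+\log V_{e^U}(\pi').
\]
By Jensen's inequality, the last term has nonpositive expectation. Hence $\Gamma\le(4/\kappa)\,\E\,\KL(\pi_t,\pi')$. Theorem~\ref{thm:kl} follows from $k/\kappa\le3$ and $24\sqrt3\le42$. For exact maximization, $B\le0$, and a uniform $\pi'$ gives $\KL(\pi_t,\pi')\le\log|\mathcal A|$.
\end{proof}

\section{Detailed Analysis of the Lower Bounds}

\subsection{A small ensemble misses the true reward}

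We write $\cR=\{f_1,\dots,f_M\}$ and describe the models before centering. In the proofs for Theorems~\ref{thm:greedy}--\ref{thm:min}, all models have the same $\pi_0$-mean at each prompt, so centering affects none of the rules. We take $r^*=f_J$ with $J$ uniform and bound the average regret. Let $I\subseteq[M]$ be the set of indices in the learned ensemble.

\begin{lemma}\label{lem:miss}
Suppose a function $f_0$ of unit range satisfies $\|f_j-f_0\|^2\le v/2$ for all $j\in[M]$. Then every learner has $\PP(J\in I,\ |I|\le k)\le\sqrt k\,M^{-1/4}$.
\end{lemma}
\begin{proof}
Let $\PP_j$ be the joint law of the data and the learner's randomness under $f_j$. Bernoulli laws satisfy $\chi^2(p\|p')=(p-p')^2/(p'(1-p'))$. So the $\chi^2$ divergence of one comparison under $f_j$ from one under $f_0$ is at most $\frac6{16}\cdot2\|f_j-f_0\|^2\le v/2$. Therefore $\E_0(d\PP_j/d\PP_0)^2\le e^{Nv/2}=\sqrt M$.

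Let $F_j=\{j\in I,\ |I|\le k\}$. Cauchy--Schwarz gives $\PP_j(F_j)\le M^{1/4}\PP_0(F_j)^{1/2}$. Average over $j$, using concavity of the square root and $\sum_j\PP_0(F_j)\le k$.
\end{proof}

We use the lemma as follows. Let $M\ge Kk^6$ and $\sigma/(30k)\le\Delta_0\le\sigma$. Suppose that every fixed output of a $k$-model learner has regret at least $\Delta_0$ when $J\notin I$, and at least $-\sigma$ always. Then its average regret is at least
\begin{equation}\label{eq:reduce}
\Delta_0-2\sigma\sqrt k\,M^{-1/4}\ \ge\ \Delta_0-\frac{\sigma}{60k}\ \ge\ \frac{\Delta_0}{2}.
\end{equation}
In the next two proofs, each model has range at most $\sigma$, which supplies the bound $-\sigma$.

\subsection{Proof for Theorem \ref{thm:greedy}}

The \emph{flag problem} has one prompt and parameters $\sigma\le1$, $q\le1/4$ and $0<\tau<p\le1/2$. With probability $1-q$, the base policy returns a safe response $a_0$. Otherwise it returns a risky response $\xi\in\{0,1\}^M$ with independent $\mathrm{Bernoulli}(p)$ coordinates. Set
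\[
f_j(a_0)=0,\qquad f_j(\xi)=\sigma(\tau-\xi_j).
\]
Taking $f_0(a_0)=0$ and $f_0(\xi)=\sigma\tau$ gives $\|f_j-f_0\|^2=\sigma^2qp$.

If some risky candidate has $\xi_j=0$ for all $j\in I$, then every member strictly prefers it to $a_0$. A greedy rule therefore returns a risky response with probability at least $1-\exp(-nq(1-p)^{|I|})$. If $J\notin I$, the $J$th coordinates of the risky candidates are independent of everything the rule sees. So
\begin{equation}\label{eq:flag}
V_{f_J}(\hat\pi)\le-\sigma(p-\tau)\bigl(1-\exp(-nq(1-p)^{|I|})\bigr)\qquad\text{when }J\notin I.
\end{equation}

\begin{proof}
Let $\tau=p/2$ and $u=n\min\{1,kv\}$. We choose the other parameters so that $\sigma^2qp\le v/2$, $\ nq(1-p)^k\ge1/2$ and $p\ge1/(2k)$.

If $u\le16$, take $p=1/(2k)$, $q=1/n$ and $\sigma^2=\min\{1,u\}$. Then $\sigma^2qp\le u/(2kn)\le v/2$ and $(1-p)^k\ge1/2$.

If $u>16$, take $p=\min\{1/2,\log u/(4k)\}$, $q=\sqrt u/n$ and $\sigma=1$. Here $q\le u^{-1/2}<1/4$ because $u\le n$. Since $\log u\le\sqrt u$, we have $qp\le u/(4kn)\le v/4$. Also $(1-p)^k\ge e^{-2pk}\ge u^{-1/2}$.

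In both cases $\sigma p\gtrsim\min\{1,\log(1+\sqrt u)/k\}$. The base policy has value $-\sigma pq/2$. By Eq.~\eqref{eq:flag}, the regret when $J\notin I$ is at least
\[
\frac{\sigma p}{2}\Bigl(1-e^{-1/2}-\frac14\Bigr)\ge\frac{\sigma p}{15}.
\]
Apply Eq.~\eqref{eq:reduce} with $\Delta_0=\sigma p/15$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:avg}}
\begin{proof}
Both parts use one prompt and the parameters
\[
\ell=\max\bigl\{1,\min\{k,\lfloor\log_{11}(nv/4)\rfloor\}\bigr\},\quad q=\frac{11^\ell}{n},\quad\sigma^2=\min\Bigl\{1,\frac{nv}{11^\ell}\Bigr\},\quad\gamma=\frac13\sqrt{\frac\ell k}.
\]
Since $n\ge44$ and $v\le1$, we have $q\le1/4$. Also $q\sigma^2\le v$. If $nv<44$, then $\ell=1$ and $\sigma^2\ge nv/44$. Otherwise $\sigma=1$ and $\ell\gtrsim\min\{k,\log(1+nv)\}$. In both cases $\sigma\gamma\gtrsim\psi$. It suffices to verify the conditions of Eq.~\eqref{eq:reduce} with $\Delta_0=\sigma\gamma/7$, which is at least $\sigma/(30k)$.

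\emph{Part (i).} The base policy returns $a_0$ with probability $1-q$, and otherwise a uniform $\xi\in\{\pm1\}^M$. Set $f_j(a_0)=0$ and $f_j(\xi)=\sigma(\xi_j-\gamma)/2$. With $f_0(a_0)=0$ and $f_0(\xi)=-\sigma\gamma/2$, we have $\|f_j-f_0\|^2=q\sigma^2/4\le v/2$.

Merge repeated members, so that the rule has weights $(w_j)_{j\in I}$. Split $I$ into $\ell$ blocks, possibly empty, of size at most $\lceil k/\ell\rceil\le2k/\ell$. For a block $Q$, the sum $W_Q=\sum_{j\in Q}w_j\xi_j$ is symmetric and satisfies $\E W_Q^4\le3\|w_Q\|_2^4$. The Paley--Zygmund inequality applied to $W_Q^2$ gives
\[
\PP\bigl(W_Q\ge\|w_Q\|_2/2\bigr)\ge\frac12\cdot\frac9{16}\cdot\frac13>\frac1{11},
\]
and this is trivial when $w_Q=0$. The blocks are independent. So with probability at least $11^{-\ell}$,
\[
\sum_{j\in I}w_j\xi_j\ge\frac12\sum_Q\|w_Q\|_2\ge\frac12\sqrt{\frac{\ell}{2k}}\sum_Q\|w_Q\|_1=\sqrt{\frac\ell{8k}}>\gamma.
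\]
Each candidate thus scores strictly above $a_0$ with probability at least $q11^{-\ell}=1/n$. Hence the rule returns a response other than $a_0$ with probability at least $1-1/e$. When $J\notin I$, that response has mean true reward $-\sigma\gamma/2$. The regret against $\pi_0$ is then at least $(\sigma\gamma/2)(1-1/e-q)\ge\Delta_0$.

\emph{Part (ii).} Besides $a_0$, there are \emph{decoys} of total mass $q$ and \emph{good} responses of total mass $1/n$. Each carries a vector $\xi\in\{\pm1\}^M$ with independent coordinates. The coordinates have mean $0$ for decoys and mean $\gamma$ for good responses. Set $f_j(a_0)=0$, and $f_j=\sigma\xi_j/2$ on both other types. With $f_0=0$ we have $\|f_j-f_0\|^2=(q+1/n)\sigma^2/4\le v/2$.

Let $\pi$ return the first good candidate if there is one, and the first candidate otherwise. All models agree on the value of $\pi$, which is at least $(\sigma\gamma/2)(1-1/e)$. They also agree on the value of $\pi_0$, so $\cC_\cR(\pi)=0$.

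The scores of a candidate reveal only whether it is $a_0$ and, if not, the vector $z=(\xi_j)_{j\in I}$. Let $g_0$ and $g_1$ be the laws of $z$ for decoys and for good responses. Let $\theta_i$ be the conditional probability that candidate $i$ is good given all the scores. By independence it depends only on that candidate's own scores, and
\[
\E\theta_i^2=\sum_z\frac{(g_1(z)/n)^2}{g_1(z)/n+qg_0(z)}\le\frac1{n^2q}\sum_z\frac{g_1(z)^2}{g_0(z)}=\frac{(1+\gamma^2)^{|I|}}{n^2q}.
\]
Any rule therefore returns a good response with probability at most
\[
\E\max_i\theta_i\le(n\E\theta_1^2)^{1/2}\le(e^{1/9}/11)^{\ell/2}\le0.32.
\]
When $J\notin I$, its value is $\sigma\gamma/2$ times the probability of returning a good response. The regret is then at least $(\sigma\gamma/2)(1-1/e-0.32)\ge\Delta_0$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:min}}
\begin{proof}
Put
\[
\Delta=\tfrac1{100}\min\{1,(v\log n)^{1/3}\},\qquad k_0=\Bigl\lfloor\frac{\log n}{12\Delta}\Bigr\rfloor.
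\]
Then $k_0\ge31$ and $k_0\ge\log n/(24\Delta)$. Since $v\log n\ge1/N$, we also have $k_0\le9N^{1/3}\log n$.

\emph{The problem.} With probability $1/2$, the prompt is that of the flag problem with $\sigma=1$, $p=\Delta$, $\tau=\Delta/100$ and $q=n^{-5/6}$. Using $\log n\le\sqrt n$ and $nv\ge1$,
\[
qp\le n^{-2/3}v^{1/3}/100\le v/2,\qquad nq(1-p)^{k_0}\ge n^{1/6}e^{-2\Delta k_0}\ge1.
\]
Otherwise the prompt is a vector $x\in\{0,1\}^M$ with independent $\mathrm{Bernoulli}(1/k_0)$ coordinates. Such a prompt has two equally likely responses $a_+$ and $a_-$, with
\[
f_j(x,a_\pm)=\pm\frac\Delta2\Bigl(\frac13-x_j\Bigr),\qquad f_0(x,a_\pm)=\pm\frac\Delta6.
\]
Responses of probability zero at a prompt get reward zero. On the second kind of prompt, the mean of $(f_j-f_0)^2$ is $\Delta^2/(4k_0)\le6\Delta^3/\log n\le v/2$. So Lemma~\ref{lem:miss} applies. Since $M\ge256k_0^2$, it gives
\begin{equation}\label{eq:quarter}
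\PP(J\in I,\ |I|\le k_0)\le1/4.
\end{equation}
The comparator $\pi$ returns $a_0$ or $a_+$ when available, and the first candidate otherwise. Its density ratio is at most $2$. Fix $J$ and the learner's output, and let $R_1$ and $R_2$ be the regrets on the two kinds of prompts.

\emph{The first kind.} The comparator has value at least $-\Delta q^n\ge-0.01\Delta$, and no reward exceeds $0.01\Delta$. Hence $R_1\ge-0.02\Delta$ always. A minimum learner is greedy, so Eq.~\eqref{eq:flag} gives $R_1\ge0.6\Delta$ when $|I|\le k_0$ and $J\notin I$.

\emph{The second kind.} Let $F$ be the event that $x_j=1$ for some $j\in I$. Outside $F$, the minimum strictly prefers $a_+$. On $F$, it scores $a_+$ at $-\Delta/3$ and $a_-$ at no less than $-\Delta/6$, so it strictly prefers $a_-$. Both responses are among the candidates with probability $1-2^{1-n}$. Thus
\[
R_2=(1-2^{1-n})\,\Delta\;\E_x\bigl[(\tfrac13-x_J)\mathbf 1_F\bigr]\ge(1-2^{1-n})\,\Delta\Bigl(\frac{\PP(F)}3-\frac1{k_0}\Bigr).
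\]
This gives $R_2\ge-0.04\Delta$ always. If $J\notin I$, then $x_J$ is independent of $F$, and $R_2\ge0$. If $|I|>k_0$, then $\PP(F)\ge1-1/e$, and $R_2\ge0.17\Delta$.

The total regret $(R_1+R_2)/2$ is therefore at least $0.07\Delta$ outside the event in Eq.~\eqref{eq:quarter}, and at least $-0.03\Delta$ on it. Its average is at least $\Delta/25$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:minimax}}
\begin{proof}
\emph{Upper bounds.} Regret is at most $1$, so the failure event of Theorem~\ref{thm:upper} contributes at most $2/M\le2/N\lesssim\sqrt v$. With ties broken by index, Algorithm~\ref{alg:epet} is a greedy $k$-model learner.

Theorem~\ref{thm:upper}(ii) gives the bounds for averaging learners and for class coverage. For greedy learners with $k\ge2$, use Theorem~\ref{thm:upper}(i) with $h=\lfloor k/2\rfloor$. For $k=1$, use part (ii) together with $\min\{1,\sqrt{\log(1+108nv)}\}\lesssim\log(1+\sqrt{nv})$.

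For minimum learners we may assume $v\log n\le1$. Use Theorem~\ref{thm:upper}(i) with $h=1$ and $k=\lceil(\log^2n/v)^{1/3}\rceil\ge2$. Then $kv\le2(v\log n)^{2/3}\le2$, and both terms are $\lesssim(v\log n)^{1/3}$.

\emph{Lower bounds.} We first obtain the term $C\sqrt v$ by the usual hypercube argument. Take $d=\lfloor\log_2M\rfloor$ equally likely prompts and two responses $a_0,a_1$, with $\pi_0(a_1|x)=C^{-2}$. For $\omega\in\{\pm1\}^d$, the reward before centering is $0$ at $a_0$ and $\omega_x\Delta$ at $a_1$, where
\[
\Delta=\min\{1,C\sqrt{d/(2N)}\}\gtrsim\min\{1,C\sqrt v\}.
\]
Every policy has $\cC_\cR\le\cC\le C$. For policies in $\Pi_n$, the probability of $a_1$ ranges over $[C^{-2n},1-(1-C^{-2})^n]$. This interval has length at least $1/2$ because $n\ge C^2$. So at each prompt $x$, the regrets against the best policy in $\Pi_n$ under $\omega_x=1$ and under $\omega_x=-1$ are nonnegative and sum to at least $\Delta/2$.

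A comparison depends on $\omega_x$ with probability at most $2/(dC^2)$. When it does, the two label distributions have KL divergence $\Delta\tanh(\Delta/2)\le\Delta^2/2$. Flipping $\omega_x$ thus changes the law of $\cD$ by at most $1/2$ in KL divergence, and by at most $1/2$ in total variation by Pinsker's inequality. Averaging over $\omega$ and $x$ gives regret at least $\Delta/8$ for every learner.

The minimax regret is a supremum over problems, so it is at least the larger of this bound and the relevant bound from Theorems~\ref{thm:greedy}--\ref{thm:min}. This gives all the stated rates, except that Theorem~\ref{thm:greedy} has $\min\{1,kv\}$ in place of $kv$. When $kv>1$,
\[
\frac{\log(1+\sqrt{knv})}{k}\le\frac{\log(1+\sqrt n)}{k}+\frac{\log(kv)}{2k}\le\frac{\log(1+\sqrt n)}{k}+\frac v2,
\]
and the term $C\sqrt v$ absorbs the difference.
\end{proof}

\end{document}
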